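# The Square Root Is Not Enough: A Depth Threshold for Activation Variance Adaptation on ReLU Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaAct divides gradients by the power $p=1/2$ of a running second moment of the activations. We study this rule, without weight decay, on a bias-free ReLU chain with $L$ layers, initial gain $\alpha<1$, squared loss and noisy labels. AdaAct needs $e^{\Omega(L)}$ steps to fit the chain under any constant, warm-up, $1/\sqrt t$ or cosine schedule, for all fixed momentum and averaging coefficients and all damping. Undamped Adam needs $O(L)$ steps. For nondecreasing schedules without momentum or damping, we find the exact exponential rate for every $p\in[1/2,1]$. It is positive below an explicit threshold $p^*(\alpha)$, while $O(L^2)$ steps suffice at and above the threshold. We always have $1/2<p^*(\alpha)<1$, and $p^*(\alpha)\to1$ as $\alpha\to1$.

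## 1 Introduction

Adaptive gradient methods such as Adam [8] can train deep networks whose signals vanish at initialization [10]. Gradient descent can require exponentially many steps in the depth on such networks [13]. Seung, Lee and Ko [12] proposed AdaAct, which adapts to activation variance in place of gradient variance. They report that it converges about as fast as Adam, lowers activation variance, and partly compensates for removing batch normalization. They also find that dividing by the square root of the variance works better than dividing by the variance itself.

Their convergence and stability bounds depend on a lower bound $c_L$ for the activation variance, which is exponentially small in the depth when signals vanish. Since AdaAct cancels the scale of each layer's input, one might hope for guarantees that are polynomial in the depth. Its continuous-time limit supports this hope: on our example, it fits the data in a time bounded independently of the depth.

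We show that the algorithm has no such guarantee. Learning moves as a front from the output toward the input. Layers ahead of the front keep their gain $\alpha$, while layers behind it approach the gain $2-\alpha$. The activations at the front are exponentially small, and the backpropagated signal there is exponentially large. A learning rate that starts the front in polynomial time later kills the network.

All our results concern the chain of Section 3, without weight decay.

- **Exponential lower bound.** With noisy labels and standard schedules, AdaAct needs $e^{\Omega(L)}$ steps, for all fixed $\beta_1,\beta_2$ and all damping (Theorem 5.1).
- **Sharp threshold.** Without momentum or damping, we determine the optimal number of steps over nondecreasing schedules up to a factor $O(L)$ for $1/2\le p<p^*(\alpha)$. It is exponential in this range, and it is $O(L^2)$ for $p^*(\alpha)\le p\le1$ (Corollary 5.4). The upper bounds also hold with momentum.
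- **Instability.** In full-batch training without momentum, averaging or damping, replacing one of exponentially many examples can change a prediction by a constant, although the learning rates sum to at most 3 (Theorem 5.5).

## 2 Related Work

**Depth and Adaptive Methods.** The closest lower bounds concern deep linear chains. Shamir [13] proved that gradient descent needs exponentially many steps, and named adaptive step sizes as a possible remedy. Orvieto et al. [10] showed that gradient flow from equal gains $\alpha<1$ needs time at least of order $\alpha^{-L}/L$, and argued that RMSprop escapes quickly. We take the chain model from these works. Their lower bounds rest on a long plateau, which the undamped AdaAct flow does not have. The counterexample of Reddi et al. [11] for Adam uses the dependence of the preconditioner on the current sample. That dependence is absent here, because our input is constant.

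**Covariance-based Preconditioning.** FOOF [3] preconditions by the inverse activation covariance, which on a chain is the exponent $p=1$. Bernacchia et al. [4] analyzed exact natural gradient in deep linear networks. Huh [7] studied fractional curvature corrections there and proposed them as a cure for vanishing and exploding updates. Those corrections use both forward and backward signals. We find that the square root does not suffice when only the forward signal is used.

**Balancedness.** Gradient flow conserves differences of squared layer norms [1, 5], and Kreisler et al. [9] track how discrete steps change these quantities in scalar networks. We adapt this idea to activation preconditioning, where it gives an asymmetric relation between neighboring layers. Polynomial guarantees for gradient descent from the identity, the case $\alpha=1$ that we exclude, appear in [2]. We know of no earlier depth lower bound or exponent threshold for activation-based preconditioning.

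## 3 Preliminaries

We consider the network
$$a_0=1,\qquad a_\ell=\max\{w_\ell a_{\ell-1},0\}\quad(1\le\ell\le L),\qquad f=a_L,$$
with loss $\frac12(f-y)^2$ and labels of mean one. We call $w_\ell$ the *gain* of layer $\ell$. Unless stated otherwise, all gains start at $\alpha\in(0,1)$. The excess risk is $\frac12(f-1)^2$, which is initially close to $1/2$.

**Definition 3.1.** A run *fits by time $T$* if at least two of its outputs $f_1,\dots,f_T$ lie in $[1/2,3/2]$.

We ask for two iterates because one tuned giant step can produce a single visit to this interval.

### 3.1 Notations

While the gains are positive, put
$$b_\ell=w_{\ell+1}\cdots w_L,\qquad d_\ell=\frac{\partial f}{\partial w_\ell}=a_{\ell-1}b_\ell=\frac f{w_\ell}.$$
An additional subscript $t\ge1$ denotes time, and $\Delta z_t=z_{t+1}-z_t$. The mean label of mini-batch $t$ is $y_t$, and $r_t=y_t-f_t$. The learning rates are $\eta_t$, with sums $\tau_t=\eta_1+\dots+\eta_t$. The bias-corrected moving average is
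$$\langle z\rangle^\beta_t=\frac{1-\beta}{1-\beta^t}\sum_{s\le t}\beta^{t-s}z_s .$$
It is a convex combination that gives $z_t$ weight at least $1-\beta$.

Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\alpha,p,\beta_1,\beta_2$ and, where it appears, $\alpha_0$. The depth $L$ is always sufficiently large in terms of these parameters.

## 4 Algorithm

For $p\in[1/2,1]$, $\beta_1,\beta_2\in[0,1)$ and damping $\epsilon\ge0$, the update is
$$\Delta w_{\ell,t}=\eta_t\,\frac{\langle r\,d_\ell\rangle^{\beta_1}_t}{v_{\ell-1,t}^{\,p}+\epsilon},\qquad v_{\ell,t}=\langle a_\ell^2\rangle_t^{\beta_2}.\tag{1}$$
For $p=1/2$, this is Algorithm 1 of [12] without weight decay, which the analysis in [12] also omits.

**Dead Networks.** If a gain becomes nonpositive, the output and all gradients vanish, with the usual convention $\mathrm{ReLU}'(0)=0$. The momentum of that gain keeps its sign, so the gain never recovers. We say that the network has *died*, and set all later outputs to zero.

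**Preconditioned Curvature.** Define
$$h_\ell=\frac{d_\ell^2}{a_{\ell-1}^{2p}+\epsilon}.$$
Since $p\le1$, this is nondecreasing in every gain. If $r_s>0$ for all $s<t$, then all gains increase up to time $t$. In that case $a_\ell,b_\ell,d_\ell,h_\ell$ are nondecreasing up to time $t$, and
$$(1-\beta_2)a_{\ell,t}^2\le v_{\ell,t}\le a_{\ell,t}^2.\tag{2}$$

**Wide Layers.** Equation (1) also describes certain networks of every width $m$. Take the input $\mathbf 1$, the loss $\frac1{2m}\|\mathbf a_L-y\mathbf 1\|^2$, and initial matrices whose row and column sums all equal $\alpha$, such as $\alpha I$. Forward and backward signals are then multiples of $\mathbf 1$, and each update adds $\Delta w_\ell\,\mathbf 1\mathbf 1^\top/m$ to layer $\ell$. The common row and column sum therefore follows (1).

**Comparison with Adam.** Let the labels lie in $[3/4,5/4]$ and run undamped Adam on the chain. While $f\le2/3$, we have $r\asymp1$ and $d_\ell$ increases. Hence $\langle rd_\ell\rangle^{\beta_1}\asymp d_\ell\asymp(\langle r^2d_\ell^2\rangle^{\beta_2})^{1/2}$, and $\Delta w_\ell\asymp\eta$. With $\eta=c/L$ and $c$ small, $f$ grows by a factor of at most $1.1$ per step, and Adam fits in $O(L)$ steps. Its gains stay equal, so its activations lie between $f$ and $1$. This is a discrete version of the argument in [10].

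## 5 Analysis of AdaAct

We use the following assumptions.

**B1.** The labels $y_t$ are independent, have mean one, and lie in $[3/4,5/4]$.

**B2.** Each $y_t$ has a density bounded by $D$.

**B3.** Each $\eta_t>0$ depends only on $y_1,\dots,y_{t-1}$, and $\tau_t\le N\eta_t$ for all $t\le T$.

Assumption B3 does not restrict the scale of the learning rate. It holds with $N=T$ for nondecreasing schedules, with $N=2T$ for $\eta/\sqrt t$, and with $N=T^3$ for the cosine schedule $\frac\eta2(1+\cos\frac{\pi(t-1)}T)$.

### 5.1 Convergence Analysis

**Theorem 5.1.** *Let $p=1/2$, $\beta_1,\beta_2\in[0,1)$ and $0<\alpha_0\le\alpha<1$. There is $c>0$ such that the following holds for all $\epsilon\ge0$ and all initial gains in $[\alpha_0,\alpha]$. Under B1–B3 with $N\le e^{cL}$,*
$$\Pr(\text{the run fits by time }T)\le2De^{-cL}.$$

Appendix A gives the proof. To identify the exact rate, define for $z\ge\alpha$
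$$\psi(z)=\int_\alpha^z s^{1-2p}\,ds,\qquad\chi(z)=\frac{z^2-\alpha^2}2 .$$
The difference $\psi-\chi$ vanishes at $\alpha$, increases on $[\alpha,1]$, and then decreases to $-\infty$. It therefore has exactly one further zero $g>1$, which is the gain behind the front. Put
$$A=\log\frac1\alpha,\quad G=\log g,\quad\omega=\frac A{A+G},\quad\mu=\frac{AG}{A+G},$$
$$\kappa=2p\mu-(2p-1)A=\omega\,\bigl(G-(2p-1)A\bigr).\tag{3}$$

**Theorem 5.2.** *Let $p\in[1/2,1]$, $\beta_1=\epsilon=0$ and $\beta_2\in[0,1)$. Under B1–B3,*
$$\Pr(\text{the run fits by time }T)\le CDNe^{-\kappa L}.$$

**Theorem 5.3.** *Let $p\in[1/2,1]$, $\epsilon=0$ and $\beta_1,\beta_2\in[0,1)$. For a suitable constant $\gamma>0$, take*
$$\eta_t=\frac\gamma L\,e^{-2p\mu L}u_t,\qquad u_t=\min\{1,\ e^{\kappa L}(1+\gamma/L)^{t-1}\}.$$
*Let $T=CLe^{\kappa L}$ if $\kappa>0$, and $T=CL^2$ otherwise. For every label sequence in $[3/4,5/4]$, at least $L/4$ of the first $T$ outputs lie in $[1/2,2/3]$, and $\min_\ell a_\ell\asymp e^{-\mu L}$ at these iterates. If all labels equal one, then $|f_t-1|\le e^{-c(t-T)/L}$ for $t\ge T$.*

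These theorems are proved in Appendices B and C. The schedule is constant when $\kappa\ge0$ and is a geometric warm-up when $\kappa<0$.

**Corollary 5.4.** *Let $\mathcal L(x)=\coth x-1/x$. The equation*
$$\frac p{1-p}\int_0^1\mathcal L\bigl(2Ap(1-pu)\bigr)\,du=1\tag{4}$$
*has a unique solution $p^*(\alpha)\in(1/2,1)$. It increases with $\alpha$, with limits $1/2$ and $1$ as $\alpha\to0$ and $\alpha\to1$.*

*Assume B1, B2 and $\beta_1=\epsilon=0$. Let $T^*$ be the least $T$ such that some deterministic nondecreasing schedule fits by time $T$ with probability at least $1/2$.*

1. *If $1/2\le p<p^*(\alpha)$, then $\kappa>0$ and $cD^{-1}e^{\kappa L}\le T^*\le CLe^{\kappa L}$.*
2. *If $p^*(\alpha)\le p\le1$, then $T^*\le CL^2$.*

Appendix D gives the proof. In this setting, $p=1$ is the only exponent in $[1/2,1]$ that gives polynomial time for every $\alpha$. For AdaAct's exponent,
$$g=2-\alpha,\qquad\kappa=\mu=\frac{\log(1/\alpha)\,\log(2-\alpha)}{\log((2-\alpha)/\alpha)} .$$
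For example, $\alpha=1/2$ gives $e^\kappa\approx1.29$ and $p^*\approx0.82$. As $\alpha\to1$ we have $\kappa\sim A/2$, which is half the exponent of the gradient flow plateau.

Theorem 5.3 also shows the cost of low activation variance. At $p=1/2$, the smallest fitted activation has order $e^{-\kappa L}$, and the training time is its reciprocal up to a factor $O(L)$.

The parameter $N$ in the lower bounds cannot be replaced by $T$ for arbitrary schedules. The argument of Appendix C also applies to $u_t=f_t^{-\kappa/A}$, which fits in $O(L^2)$ steps. For $\kappa>0$, this schedule monitors the output and lowers the learning rate by a factor of order $e^{\kappa L}$.

### 5.2 Generalization Analysis

The generalization bound in [12] uses uniform stability [6]. This is the largest change in the loss at a test point that can result from replacing one training example.

**Theorem 5.5.** *Let $p=1/2$ and $\beta_1=\beta_2=\epsilon=0$, with full batches and a constant learning rate $\eta$. Let $S$ consist of $n$ examples with label 1, where $4\le n\le ce^{\kappa L}$. Obtain $S'$ by changing one label to 2. For every sufficiently small $\eta$, there is $T\le3/\eta$ such that the two outputs satisfy $f_T\le1/3$ and $|f'_T-1|\le1/3$. In particular, the uniform stability is at least $1/6$.*

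Appendix E gives the proof. The theorem is consistent with [12, Theorem 5.5], whose constants involve $1/c_L$. It shows that this bound cannot be improved to the form $\mathrm{poly}(L,\eta T)/n$.

## 6 Conclusions

On a ReLU chain with vanishing signals, undamped AdaAct removes the plateau of gradient descent but creates an exponentially small activation bottleneck. Under standard schedules, its running time remains exponential in the depth. Raising the exponent to $p^*(\alpha)$ makes it polynomial, and without momentum no smaller exponent in $[1/2,1]$ does. We leave open whether momentum moves this threshold. Our results do not cover biases, weight decay, normalization layers, or wide networks with generic random weights.

## A Proof of Theorem 5.1

Define the constants
$$\theta_-=\frac{1-\beta_1}8,\quad\theta_+=\frac5{4\sqrt{1-\beta_2}},\quad\bar\alpha=\frac{1+\alpha}2,\quad\lambda_*=\frac{1-\alpha}{2\theta_+},$$
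$$K=\theta_++\frac\alpha{\lambda_*},\quad\zeta=1-\frac{\theta_-}{2K},\quad\rho=\frac1{21}\min\Bigl\{\log\frac1{\bar\alpha},\ \log\frac1\zeta\Bigr\}.$$

**Lemma A.1.** *Let $t$ be the first time with $f_t\ge e^{-\rho L}$. For any schedule, two distinct layers satisfy $\tau_{t-1}h_{\ell,t}\ge e^{3\rho L}$.*

*Proof.* For $s<t$ we have $r_s\in[1/4,5/4]$, so (1) and (2) give
$$2\theta_-\frac{\eta_sd_{\ell,s}}{a_{\ell-1,s}+\epsilon}\le\Delta w_{\ell,s}\le\theta_+\frac{\eta_sd_{\ell,s}}{a_{\ell-1,s}+\epsilon}.\tag{5}$$
Put $\lambda_{\ell,s}=\sum_{i<s}\eta_ib_{\ell,i}$ and $\tau=\tau_{t-1}$. Quantities without a time index are taken at time $t$. By (5), monotonicity and $b_{\ell-1}=w_\ell b_\ell$,
$$w_\ell\le\alpha+\theta_+\lambda_\ell,\qquad\lambda_{\ell-1}\le w_\ell\lambda_\ell,\qquad\lambda_\ell\le\tau b_\ell .$$
Call layer $\ell$ *idle* if $\lambda_\ell\le\lambda_*$. An idle layer has $w_\ell\le\bar\alpha<1$, so all earlier layers are idle too. A layer that is not idle has $w_\ell\le K\lambda_\ell$. Since $f>\bar\alpha^L$, layer $L$ is not idle, and $\tau=\lambda_L>\lambda_*$. Let $n=\lfloor L/2\rfloor$.

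**Case 1: $\epsilon\le a_{n,1}$.** For $j\le n$ and $s\le t$ we have $a_{j-1,s}\ge\epsilon$. Hence
$$\Delta w_{j,s}\ge\theta_-\Delta\lambda_{j,s}\quad(s<t),\qquad h_j\ge\frac{fb_j}{2w_j}.$$
Take $\ell\in\{\lfloor L/4\rfloor,\lfloor L/4\rfloor+1\}$. If $\ell$ is idle, then $b_\ell=f/a_\ell\ge f\bar\alpha^{-\ell}$, so
$$\tau h_\ell\ge\tfrac12\lambda_*f^2\bar\alpha^{-\ell}\ge e^{3\rho L}.$$
Otherwise no layer $j\ge\ell$ is idle. For $\ell<j\le n$,
$$\lambda_{j-1}=\sum_{s<t}w_{j,s}\Delta\lambda_{j,s}\le\sum_{s<t}\bigl[w_j-\theta_-(\lambda_j-\lambda_{j,s})\bigr]\Delta\lambda_{j,s}\le w_j\lambda_j-\frac{\theta_-}2\lambda_j^2\le\zeta w_j\lambda_j .$$
The second inequality compares a left Riemann sum of $x\mapsto\lambda_j-x$ with its integral. Multiplying over $j$ and using $\lambda_n\le\tau b_n$, we get $\lambda_\ell\le\zeta^{n-\ell}\tau b_\ell$. Since $w_\ell\le K\lambda_\ell$,
$$\tau h_\ell\ge\frac{f\,\zeta^{-(n-\ell)}}{2K}\ge e^{3\rho L}.$$

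**Case 2: $\epsilon>a_{n,1}$.** Now $\min\{\epsilon,1\}\ge f_1\alpha^{-L/2}$. As long as every gain is at most $1+1/L$ times its initial value, we have $f_s\le ef_1<e^{-\rho L}$, and (5) gives $\Delta w_{\ell,s}/w_{\ell,1}\le C\eta_sf_1/\epsilon$. Some gain must leave this range by time $t$. Therefore $\tau\ge c\epsilon/(Lf_1)$, and
$$\frac\tau{1+\epsilon}\ge\frac cL\,\alpha^{-L/2}.$$
Move the gain vector toward its initial value until its product equals $e^{-\rho L}$. This increases no $h_\ell$. At least two gains are now at most one, since otherwise the product would be at least $\alpha_0$. Each of the last two such layers has $w_\ell b_\ell\ge\alpha_0^2$, hence $a_{\ell-1}\le1$, and also $d_\ell\ge e^{-\rho L}$. Thus $h_\ell\ge e^{-2\rho L}/(1+\epsilon)$ for both, and $\tau h_\ell\ge e^{3\rho L}$. ∎

We prove the theorem with $c=\rho/3$. Let $t$ be the time in Lemma A.1, and put $\delta=e^{-\rho L/3}$. Fitting by time $T$ requires $t<T$. In that case, B3 gives
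$$\min\{\eta_t,\eta_{t+1}\}\,h_{\ell,t}\ge e^{2\rho L}$$
for both layers of the lemma.

**Suppose $r_t\ge\delta$.** All gains increase at step $t$, and
$$f_{t+1}\ge d_{\ell,t}\Delta w_{\ell,t}\ge(1-\beta_1)\delta\eta_th_{\ell,t}\ge\frac3{1-\beta_1}.$$
The numerator in (1) at step $t+1$ is at most
$$\bigl(\tfrac54-(1-\beta_1)f_{t+1}\bigr)d_{\ell,t+1}\le-\tfrac12(1-\beta_1)f_{t+1}d_{\ell,t+1}.$$
By (2), the relative change of $w_\ell$ at that step is at most $-\frac12(1-\beta_1)\eta_{t+1}h_{\ell,t+1}<-1$. The network dies.

**Suppose $r_t\le-\delta$.** Then $f_t\ge3/4$, so $R=f_t/f_{t-1}\ge\frac34e^{\rho L}$. One of our two gains grew by a factor of at most $\sqrt R$ at step $t-1$. For that layer, $d_{\ell,s}\le d_{\ell,t}/\sqrt R$ for all $s<t$. Since $R^{-1/2}=o(\delta)$, its numerator at step $t$ is at most
$$\bigl((1-\beta_1)r_t+\tfrac54R^{-1/2}\bigr)d_{\ell,t}\le\tfrac12(1-\beta_1)r_td_{\ell,t}.$$
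Also $|r_t|/f_t\ge\delta/2$, because $f_t\le5/4+|r_t|$. The relative change of $w_\ell$ is at most $-\frac14(1-\beta_1)\delta\eta_th_{\ell,t}<-1$, and the network dies.

In both cases, only $f_t$ can lie in $[1/2,3/2]$. Fitting therefore requires $|y_t-f_t|<\delta$. The time $t$ and the value $f_t$ are determined before $y_t$ is drawn, so this event has probability at most $2D\delta$. ∎

## B Proof of Theorem 5.2

The map $\varphi=\psi^{-1}\circ\chi$ is an increasing convex bijection of $[\alpha,\infty)$. It fixes $\alpha$ and $g$, and $\varphi(1)<1$. Comparing chord slopes of $\varphi$ and of the concave map $\varphi^{-1}$ gives a constant $q\in(0,1)$ with
$$\varphi(z)-\alpha\le q(z-\alpha)\quad(\alpha\le z\le1),\qquad|\varphi^{-1}(z)-g|\le q|z-g|\quad(z\ge1).\tag{6}$$

Let $t$ be the first time with $f_t\ge1/2$. We may assume $t<T$.

**The front.** At every earlier step the gains increase, so $v_\ell\le w_\ell^2v_{\ell-1}$. By (1),
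$$w_\ell\Delta w_\ell=(v_\ell/v_{\ell-1})^p\,w_{\ell+1}\Delta w_{\ell+1}\le w_\ell^{2p}\,w_{\ell+1}\Delta w_{\ell+1}.$$
Since $\psi$ is concave and $\chi$ is convex,
$$\Delta\psi(w_\ell)\le w_\ell^{1-2p}\Delta w_\ell\le w_{\ell+1}\Delta w_{\ell+1}\le\Delta\chi(w_{\ell+1}).$$
Hence $w_\ell\le\varphi(w_{\ell+1})$ at all times up to $t$, whatever the learning rates.

At any such time, the gains that are at most one form an initial segment $w_1,\dots,w_k$. By (6), $w_{k-j}\le\alpha+q^j(1-\alpha)$ and $w_{k+1+j}\ge g-q^j(g-1)$ for $j\ge0$. Taking products gives
$$a_k\le C\alpha^k,\qquad b_k\ge c\,g^{L-k}.\tag{7}$$

**Bound on $\tau_{t-1}$.** While $w_L\le1$, we have $k=L$ and $f\le C\alpha^L<1/2$. Since $v_{L-1}\ge\alpha^{2(L-1)}$, we also have $\Delta w_L\le C\eta\,\alpha^{(1-2p)L}$ at those steps. The gain $w_L$ must pass one by time $t$, so
$$\tau_{t-1}\ge c\,e^{-(2p-1)AL}.$$

**Bound on the curvature.** Consider time $t$. If $k\ge1$, take the geometric mean of $a_k\le C\alpha^k$ and $a_k\le Cfg^{k-L}$ with weights $1-\omega$ and $\omega$. Since $A(1-\omega)=G\omega=\mu$, this gives $a_k\le Cf^\omega e^{-\mu L}$. As $w_k\le1$,
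$$h_k\ge f^2a_k^{-2p}\ge c\,e^{2p\mu L}.$$
If $k=0$, then $h_1=b_1^2\ge cg^{2L}\ge ce^{2p\mu L}$. By (3) and B3, some layer $\ell$ thus satisfies
$$\min\{\eta_t,\eta_{t+1}\}\,h_{\ell,t}\ge M:=ce^{\kappa L}/N.$$

**The next two steps.** We show that fitting has probability at most $8D/M$. Since $D\ge2$, we may assume $M\ge3$. By (2), the relative change of $w_\ell$ at step $t$ has the sign of $r_t$ and magnitude at least $M|r_t|/f_t$.

If $r_t\le-f_t/M$, the network dies. If $r_t\ge3f_t/M$, all gains increase and $f_{t+1}\ge4f_t\ge2$. Then $r_{t+1}/f_{t+1}\le-3/8$, and the network dies at step $t+1$.

Fitting therefore requires $-f_t/M<y_t-f_t<3f_t/M$. This forces $f_t<2$, so it confines $y_t$ to an interval of length at most $8/M$ that is determined by the past. Assumption B2 finishes the proof. ∎

## C Proof of Theorem 5.3

Put $\nu=1-2p\omega=\kappa/A$, and recall that $\epsilon=0$.

**Lemma C.1.** *Fix $C_0\ge0$. Suppose that $w\in[\alpha,\infty)^L$, $f\le1$, and*
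$$|\psi(w_\ell)-\chi(w_{\ell+1})|\le\frac{C_0}L\chi(w_{\ell+1})\qquad(\ell<L).$$
*Then, with constants that also depend on $C_0$,*
$$\min_\ell a_\ell\asymp f^\omega e^{-\mu L},\qquad\sum_\ell h_\ell\asymp e^{2p\mu L}f^{1+\nu}.$$

*Proof.* Let $k\ge1$ be the last index with $w_k\le1$. The maps $\psi^{-1}$ and $\chi^{-1}$ are Lipschitz on bounded subsets of $[0,\infty)$.

If $w_{\ell+1}\le1$, then (6) gives $w_\ell-\alpha\le q(w_{\ell+1}-\alpha)+C/L$, and in particular $w_\ell\le1$. Hence $\sum_{\ell\le k}(w_\ell-\alpha)\le C$.

If $w_\ell\le2g$, then $w_{\ell+1}=\varphi^{-1}(w_\ell)+O(1/L)\le2g$. The gains after layer $k$ therefore lie in $(1,2g]$ and satisfy $|w_{\ell+1}-g|\le q|w_\ell-g|+C/L$. Hence $\sum_{\ell>k}|w_\ell-g|\le C$.

It follows that $a_\ell\asymp\alpha^\ell$ for $\ell\le k$, and $a_\ell\asymp\alpha^kg^{\ell-k}$ for $\ell\ge k$. Taking $\ell=L$ gives $\alpha^k\asymp f^\omega e^{-\mu L}$. Finally, summing two geometric series gives $\sum_\ell h_\ell\asymp f^2\sum_\ell a_{\ell-1}^{-2p}\asymp f^2\alpha^{-2pk}$. ∎

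**Slow growth.** We show by induction that
$$f_{t+1}\le(1+1/L)f_t\tag{8}$$
until the output first exceeds $2/3$. The constants in this induction do not depend on $\gamma\le1$.

Assume that $f_1,\dots,f_t\le2/3$ and that (8) holds at all steps before $t$. Then $r_s\in[1/12,5/4]$ for $s\le t$. All gains increase, so each of $w_\ell,a_\ell,d_\ell$ grew by a factor of at most $1+1/L$ per step. Its value $j$ steps earlier is thus between $1-j/L$ and $1$ times its current value. The moving averages have bounded mean lag, so at each step $s\le t$,
$$\Delta w_{\ell,s}=\bigl(1+O(1/L)\bigr)\frac{\eta_s\bar r_sf_s}{w_{\ell,s}\,a_{\ell-1,s}^{2p}},\qquad\bar r_s=\langle r\rangle_s^{\beta_1}\asymp1.\tag{9}$$
For $s<t$, both $\Delta\psi(w_{\ell,s})$ and $\Delta\chi(w_{\ell+1,s})$ therefore equal $(1+O(1/L))\,\eta_s\bar r_sf_s/a_{\ell,s}^{2p}$. Summing these positive increments shows that Lemma C.1 applies at all times $s\le t$. With (9), this gives
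$$\sum_\ell\frac{\Delta w_{\ell,s}}{w_{\ell,s}}\asymp\frac\gamma L\,\bar r_su_sf_s^\nu\qquad(s\le t).\tag{10}$$

We claim that $u_tf_t^\nu\le C$. This is clear if $\nu\ge0$. If $\nu<0$, use (10) and the inequality $x^{|\nu|}-1\ge c(x-1)$ on $[1,2]$ to get
$$f_{s+1}^{|\nu|}-f_s^{|\nu|}\ge c\,\frac\gamma L\,u_s\ge c\,(u_{s+1}-u_s)\qquad(s<t).$$
Since $f_1^{|\nu|}=u_1$, summing gives $f_t^{|\nu|}\ge cu_t$, as claimed.

For small enough $\gamma$, the left side of (10) at time $t$ is now at most $1/(2L)$, which proves (8). We fix such a $\gamma$.

**Running time.** By (10), $f_{t+1}/f_t\ge1+cu_tf_t^\nu/L$ until the output exceeds $2/3$.

If $\nu\ge0$, then $u_t=1$, and crossing $[e^{-j},e^{1-j}]$ takes $O(Le^{\nu j})$ steps. Summing over $j\le\lceil AL\rceil$ gives $O(Le^{\kappa L})$ for $\nu>0$ and $O(L^2)$ for $\nu=0$.

If $\nu<0$, then $u_t=1$ after $O(L^2)$ steps. From then on $f_{t+1}/f_t\ge1+c/L$, so the total is $O(L^2)$.

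By (8), at least $L\log(4/3)-1\ge L/4$ iterates lie in $[1/2,2/3]$ before the output first exceeds $2/3$. Lemma C.1 gives the smallest activation at these iterates.

**Constant labels.** If $y_t=1$ for all $t$, run the induction for all times, with the additional hypothesis $r_{s+1}\ge(1-1/L)r_s$ for $s<t$. The residuals are then positive, and $1\le r_{s-j}/r_s\le(1-1/L)^{-j}$. Since the averaging weights decay geometrically, the update formula in (9) and the estimate (10) hold with $r_s$ in place of $\bar r_s$.

The bound $u_tf_t^\nu\le C$ follows as before when $f_t\le2/3$, and is immediate when $2/3<f_t<1$. Hence $f_{t+1}/f_t-1\le C\gamma r_t/L$, which closes both inductions for small $\gamma$. After $T$ steps we have $f_t\ge2/3$ and $u_t=1$, so (10) gives $r_{t+1}\le(1-c/L)r_t$. ∎

## D Proof of Corollary 5.4

By (3) and the definition of $g$, the sign of $\kappa$ is the sign of
$$(\psi-\chi)\bigl(e^{(2p-1)A}\bigr)=\int_{-A}^{(2p-1)A}e^{(2-2p)s}\,ds-\int_{-A}^{(2p-1)A}e^{2s}\,ds .$$
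The interval has center $-(1-p)A$ and half-length $pA$. Let $\Lambda(x)=\log(\sinh x/x)$, with $\Lambda(0)=0$, so that $\Lambda'=\mathcal L$. The logarithm of the ratio of the two integrals is
$$2p(1-p)A-\Lambda(2pA)+\Lambda\bigl(2p(1-p)A\bigr).$$
This is negative at $p=1$. For $p<1$, it equals $2p(1-p)A\,(1-J)$, where $J=J(p,A)$ is the left side of (4).

The Langevin function $\mathcal L$ is increasing and concave on $(0,\infty)$, with limits $0$ and $1$. Hence $E(x)=x\mathcal L'(x)/\mathcal L(x)$ lies in $(0,1]$. For $x=2Ap(1-pu)$ and $u\in[0,1]$,
$$\frac\partial{\partial p}\log\Bigl(\frac p{1-p}\mathcal L(x)\Bigr)=\frac1p+\frac1{1-p}+E(x)\Bigl(\frac1p-\frac u{1-pu}\Bigr)\ge\frac1p .$$
Thus $J$ is strictly increasing in $p$. Also $J(1/2,A)<1$, and $J\to\infty$ as $p\to1$. So $p^*$ exists and is unique, and $\kappa>0$ exactly when $p<p^*$.

For fixed $p$, the function $J$ increases from $0$ to $p/(1-p)$ as $A$ runs over $(0,\infty)$. This gives the monotonicity and limits of $p^*$. The bounds on $T^*$ follow from Theorem 5.2 with $N=T$ and from Theorem 5.3. ∎

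## E Proof of Theorem 5.5

The update is the Euler scheme for $\dot w_\ell=(y-f)b_\ell$, with $y=1$ on $S$ and $y=y':=1+1/n$ on $S'$. Since $\dot w_\ell=w_{\ell+1}\dot w_{\ell+1}$, both flows trace the curve $w_\ell=\varphi(w_{\ell+1})$, along which $f$ is strictly increasing. On this curve $\dot f=(y-f)Q(f)$, where $Q=\sum_\ell h_\ell$ does not depend on $y$. By Lemma C.1, $Q\asymp e^{\kappa L}$ on $[1/4,3/4]$.

The time needed to reach the output $z$ is
$$\sigma_y(z)=\int_{\alpha^L}^z\frac{df}{(y-f)Q(f)} .$$
Put $\sigma=\sigma_1(1/4)$. At output $1/4$ we have $1<w_L<g$. Indeed, $w_L\le1$ would give $f\le C\alpha^L$ by (6), and $w_L\ge g$ would give $f\ge g^L$. Up to that point $\dot w_L=1-f\in[3/4,1]$ on $S$. Since $g=2-\alpha$, it follows that $1-\alpha\le\sigma<8/3$. Each flow passes from $1/4$ to $3/4$ in time $O(e^{-\kappa L})$, so the flow on $S$ reaches $3/4$ before time 3.

Since $y'-f\ge y'(1-f)$,
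$$\sigma_{y'}(3/4)\le\frac\sigma{y'}+Ce^{-\kappa L}\le\sigma-\frac{1-\alpha}{n+1}+Ce^{-\kappa L}\le\sigma$$
for $n\le ce^{\kappa L}$. At time $\sigma$, the flow on $S$ therefore has output $1/4$, while the flow on $S'$ has output in $[3/4,y']\subset[3/4,5/4]$.

The Euler scheme converges on $[0,\sigma]$ as $\eta\to0$, so $T=\lceil\sigma/\eta\rceil$ has the stated properties for small $\eta$. At a test example with label 1, the two losses differ by at least $\frac29-\frac1{18}=\frac16$. ∎
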